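\documentclass[preprint,12pt,authoryear]{elsarticle}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{crl}{Corollary}
\newtheorem{prop}{Proposition}
\newdefinition{rmk}{Remark}
\newdefinition{assumption}{Assumption}
\newproof{pf}{Proof}
\newproof{pot1}{Proof of Theorem~\ref{thm1}}
\newproof{pot2}{Proof of Theorem~\ref{thm2}}
\newproof{poc1}{Proof of Corollary~\ref{crl1}}
\newproof{poc2}{Proof of Corollary~\ref{crl2}}
\newproof{pop}{Proof of Proposition~\ref{sharp}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}_n}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\dto}{\stackrel{d}{\longrightarrow}}
\newcommand{\pto}{\stackrel{p}{\longrightarrow}}

\begin{document}
\begin{frontmatter}
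\title{Exact efficiency of split sample mean empirical likelihood with massive data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Split sample mean empirical likelihood (SSMEL) replaces $n$ observations by $K$ subset means. It is known to be efficient when the dimensions are fixed and $K\to\infty$. We derive its limit law when $K$ is bounded or diverges at any speed, and allow the numbers $p$ of parameters and $r$ of estimating equations to grow until $pr^2$ is almost of order $n$. In the range $\limsup(r-p)/K<1/2$, the estimator is efficient if and only if $(r-p)/K\to0$. If $(r-p)/K\to\kappa\in(0,1/2)$ and $K\to\infty$, its variance is multiplied by an explicit factor, which exceeds $1/(1-\kappa)$ and tends to $\pi$ as $\kappa\uparrow1/2$. For fixed $K$ the limit is a normal scale mixture. We also determine when Wilks' theorem holds and what replaces it otherwise. An example shows that a bias can appear when $r$ reaches the order $\sqrt n$.
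\end{abstract}
\end{frontmatter}

\section{Introduction}
A dataset that is too large for a statistical procedure is often cut into subsets, each of which is reduced to a short summary. The number of summaries determines the cost of the later analysis. One therefore wants to know how few of them suffice, and how much accuracy is lost with fewer.

Empirical likelihood combines estimating equations efficiently and gives chi-square tests that need no variance estimate \citep{qin1994,owen2001,newey2004}. Its theory has been extended to growing dimension; see \citet{donald2003} for estimation and \citet{shen2026} for recent progress on the likelihood ratio. It assigns one weight to each observation, which is expensive with massive data.

To reduce this cost, \citet{liu2023} proposed the split sample mean empirical likelihood (SSMEL), which assigns one weight to each of $K$ subset means. Their main theorem asserts that, for fixed numbers $p$ of parameters and $r$ of equations, the estimator has the same normal limit as the full data estimator. They also assert Wilks' theorem. Their statements place no condition on $K$; they recommend $K\ge100$ from experience and leave growing dimension open. \citet{wang2025} study the same estimator under the name grouped empirical likelihood, again in fixed dimension, with the explicit condition $K\to\infty$. The SSMEL is also a case of blockwise empirical likelihood \citep{kitamura1997}, for which \citet{chang2015} allow $p$ and $r$ to grow. Their theory covers dependent data with finitely many moments. However, the remainder in their expansion of the estimator is shown to vanish only if $r^3p^2=o(n)$ and $K\gg rn^{2/3}$, which excludes strong compression. For blocks of length proportional to $n$, \citet{zhang2014} found a nonstandard pivotal limit of the likelihood ratio. Mixed normal limits of the generalized method of moments under fixed smoothing, or with a fixed number of clusters, are due to \citet{sun2014} and \citet{hwang2021}.

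In this paper we determine the cost of the compression. It depends on $K$ and on the number $s=r-p$ of overidentifying restrictions, but not otherwise on $p$. First, we show that the SSMEL is efficient as soon as $s/K\to0$, under sub-exponential tails and essentially $pr^2=o(n)$. Thus the requirement $K\gg rn^{2/3}$ is reduced to $K\gg r-p$. Second, we show that this cannot be reduced further, by computing the limit law when $s/K\to\kappa\in(0,1/2)$ and when $K$ is fixed. The model may be nonlinear, the data need not be Gaussian, and the estimator is the global optimizer. Finally, we obtain the corresponding limits of the likelihood ratio. In fixed dimension, all results hold under assumptions weaker than those of \citet{liu2023}.

Variance inflation and rescaled chi-square limits in proportional dimension were found for regression by \citet{elkaroui2013} and \citet{sur2019}, and we borrow their leave-one-out method. We also use Lindeberg's replacement method \citep{chatterjee2006}. Our main step replaces only those coordinates of the estimating function that carry the parameter, and leaves the other $s$ coordinates unchanged. This is what allows $s$ to approach $\sqrt n$.

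Section 2 recalls the method. Section 3 states the asymptotic results, and Section 4 gives examples that mark their boundaries. Section 5 concludes. The proofs are in the Appendix.

\section{Methodology}
Let $X_1,\dots,X_n$ be independent copies of $X$. The parameter $\theta$ ranges over a compact set $\Theta\subset\R^p$, and $g(X,\theta)\in\R^r$ is continuous in $\theta$, with $s=r-p\ge0$. We write $\|\cdot\|$ for the Euclidean and operator norms and $\|\cdot\|_F$ for the Frobenius norm.

\subsection{Empirical likelihood}
Put $\mu(\theta)=\E g(X,\theta)$ and suppose that $\mu(\theta_0)=0$. Let
\[
\Omega=\E g(X,\theta_0)g(X,\theta_0)^T,\qquad G=\partial\mu(\theta_0)/\partial\theta^T,\qquad \Sigma=(G^T\Omega^{-1}G)^{-1}.
\]
Throughout, $\Omega$ is nonsingular and $G$ has rank $p$. In fixed dimension, the full data empirical likelihood estimator has the efficient asymptotic covariance $\Sigma/n$ \citep{qin1994}.

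\subsection{Split sample mean empirical likelihood}
Divide the sample, independently of its values, into $K$ subsets of size $m=n/K$. Let $\bar g^{(k)}(\theta)$ be the mean of $g(X_i,\theta)$ over subset $k$. For $\omega\in(0,\infty)^K$ put $D(\omega)=\sum_k(\omega_k-1-\log\omega_k)$, and define
\begin{equation}\label{ssmel}
\ell_S(\theta)=\inf\Big\{D(\omega):\ \sum_{k=1}^K\omega_k\bar g^{(k)}(\theta)=0\Big\},\qquad\inf\emptyset=\infty .
\end{equation}
The constraint is invariant under rescaling of $\omega$, so the optimal weights sum to $K$. Hence $\ell_S$ is the log-likelihood ratio of \citet{liu2023}, with probabilities $\omega_k/K$.

Let $\cE$ be the event that $\ell_S$ is finite somewhere on $\Theta$. On $\cE$, let $\hat\theta_S$ be any measurable global minimizer, let $\hat\omega$ be its weights, and put
\[
\hat T=\frac1K\sum_{k=1}^K\hat\omega_k^2\ \ge1 .
\]
This is the design effect of \citet{kish1965} for unequal weights. It will turn out to be the factor by which the variance is inflated.

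To describe the limits we need the same problem without a parameter. For a matrix $V$ with $K$ rows, let $\ell^\circ(V)=\inf\{D(\omega):V^T\omega=0\}$. Write $V\in\cD$ if zero is interior to the convex hull of the rows. In that case there is a unique minimizer $w(V)$, and we put $T(V)=\|w(V)\|^2/K$. A matrix with no columns belongs to $\cD$ and has $w=\one$, the vector of ones.

Let $\Xi_j$ be a $K\times j$ matrix of independent standard normal variables. The theorem of \citet{wendel1962} gives
\begin{equation}\label{wendel}
\Prob(\Xi_j\in\cD)=\rho_{K,j}:=\Prob\{\mathrm{Binomial}(K-1,1/2)\ge j\}.
\end{equation}

\section{Asymptotic properties}
The weights are unchanged by nonsingular linear transformations of $g$ and affine changes of $\theta$. The matrix $\Omega^{-1/2}G\Sigma^{1/2}$ has orthonormal columns. We may therefore choose \emph{standard coordinates}, in which
\[
\theta_0=0,\qquad\Omega=I_r,\qquad G=-(I_p,0)^T,\qquad\Sigma=I_p .
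\]
Our results hold under either of two sets of conditions. The first concerns a fixed model.

\begin{assumption}\label{A1}
The model does not depend on $n$. The point $\theta_0$ is interior to $\Theta$ and is the only zero of $\mu$. The function $g(X,\cdot)$ is continuously differentiable on a closed ball $\mathcal N$ about $\theta_0$. The variables $\|g(X,\theta_0)\|^2$, $\sup_\Theta\|g(X,\theta)\|$ and $\sup_{\mathcal N}\|\partial g(X,\theta)/\partial\theta^T\|$ are integrable.
\end{assumption}

The second lets the model depend on $n$. It is stated in standard coordinates, with positive constants $c_0,C_0$ independent of $n$. We write $\|Y\|_{\psi_1}=\inf\{t>0:\E e^{|Y|/t}\le2\}$.

\begin{assumption}\label{A2}
We have $\{\|\theta\|\le c_0\}\subset\Theta\subset\{\|\theta\|\le n^{C_0}\}$. On $\Theta$, $\|\mu(\theta)\|\ge c_0\|\theta\|$ and $\|\mu(\theta)-G\theta\|\le C_0\|\theta\|^2$.
\end{assumption}
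\begin{assumption}\label{A3}
For all unit vectors $a$ and all $\theta\in\Theta$,
\[
\|a^Tg(X,0)\|_{\psi_1}\le C_0,\qquad\|a^T\{g(X,\theta)-g(X,0)\}\|_{\psi_1}\le C_0\|\theta\| .
\]
The Lipschitz constant of $g(X,\cdot)$ on $\Theta$ has expectation at most $n^{C_0}$.
\end{assumption}
\begin{assumption}\label{A4}
For every fixed $c$, $pr^2(\log n)^c/n\to0$.
\end{assumption}

\begin{rmk}
Assumption~\ref{A1} relaxes the assumptions of \citet{liu2023}, who require more than two moments of $\sup_\Theta\|g\|$. Assumptions~\ref{A2} and~\ref{A3} cover, for example, linear instrumental variable models with uniformly sub-Gaussian instruments, regressors and errors, provided the singular values of $\Omega$ and $G$ stay away from zero and infinity. Neither set requires $K>p$.
\end{rmk}

We distinguish two regimes as $n\to\infty$:
\begin{itemize}
\item[(R1)] $K$ and $s$ are fixed, and $s<K$;
\item[(R2)] $K\to\infty$ at any speed, and $s/K\to\kappa\in[0,1/2)$.
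\end{itemize}
Every sequence with $\limsup s/K<1/2$ has a subsequence in one of them.

Let $N$ be standard normal. For $0<\kappa<1/2$, let $\alpha,\gamma>0$ solve
\begin{equation}\label{system}
\E\sqrt{(1+\alpha N)^2+4\gamma}=1+2\gamma,\qquad
\E\frac{1+\alpha N}{\sqrt{(1+\alpha N)^2+4\gamma}}=1-2\kappa ,
\end{equation}
and put
\[
\tau^2(\kappa)=\kappa\alpha^2/\gamma^2,\qquad\nu(\kappa)=\alpha^2/\gamma,\qquad\tau^2(0)=\nu(0)=1 .
\]
Lemma~\ref{Lconst} shows that the solution exists and is unique, and that
\begin{equation}\label{taubounds}
\tau^2(\kappa)>\frac1{1-\kappa},\quad\nu(\kappa)>1\quad(0<\kappa<\tfrac12),\qquad\lim_{\kappa\uparrow1/2}\tau^2(\kappa)=\pi .
\end{equation}
Fix $q\ge1$. Let $B=B_n$ be nonrandom $p\times q$ matrices of rank $q$, and set
\[
\Delta_n=\sqrt n\,(B^T\Sigma B)^{-1/2}B^T(\hat\theta_S-\theta_0).
\]
In fixed dimension one may take $B=I_p$.

\begin{theorem}\label{thm1}
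Suppose that Assumption~{\rm\ref{A1}} holds, or that Assumptions~{\rm\ref{A2}--\ref{A4}} hold. In either regime, conditionally on $\cE$,
\[
(\Delta_n,\hat T)\dto(\sqrt T\,N_q,\ T),
\]
where $N_q\sim N(0,I_q)$ is independent of $T$. In particular $\Delta_n/\sqrt{\hat T}\dto N(0,I_q)$.
\begin{itemize}
\item[(i)] In {\rm(R1)}, $\Prob(\cE)\to\rho_{K,s}$, and $T$ has the law of $T(\Xi_s)$ given $\Xi_s\in\cD$.
\item[(ii)] In {\rm(R2)}, $\Prob(\cE)\to1$, and $T$ is the constant $\tau^2(\kappa)$.
\end{itemize}
\end{theorem}

\begin{crl}\label{crl1}
Suppose that either set of assumptions holds and that $\limsup s/K<1/2$. The SSMEL estimator is efficient, in the sense that $\Prob(\cE)\to1$ and $\Delta_n\dto N(0,I_q)$, if and only if $(r-p)/K\to0$.
\end{crl}

The conclusion of Theorem 1 of \citet{liu2023} is the case of fixed dimension and $\kappa=0$. It remains true for bounded $K$ only when $r=p$. In every case covered by Theorem~\ref{thm1}, multiplying the usual standard errors by $\sqrt{\hat T}$ gives valid inference on $\cE$.

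We turn to testing $H_0:B^T\theta=B^T\theta_0$, with the remaining parameters treated as nuisance. On $\cE$ the statistic is
\[
\mathcal W=2\Big[\inf\{\ell_S(\theta):\theta\in\Theta,\ B^T\theta=B^T\theta_0\}-\ell_S(\hat\theta_S)\Big]\in[0,\infty].
\]

\begin{theorem}\label{thm2}
Under the assumptions of Theorem~{\rm\ref{thm1}}, the following limits hold conditionally on $\cE$.
\begin{itemize}
\item[(i)] In {\rm(R1)}, $\mathcal W$ converges to the law of $2\{\ell^\circ(\Xi_{s+q})-\ell^\circ(\Xi_s)\}$ given $\Xi_s\in\cD$, where $\Xi_s$ consists of $s$ columns of $\Xi_{s+q}$. This law has mass $1-\rho_{K,s+q}/\rho_{K,s}>0$ at infinity.
\item[(ii)] In {\rm(R2)}, $\mathcal W\dto\nu(\kappa)\chi_q^2$.
\end{itemize}
\end{theorem}

\begin{crl}\label{crl2}
Under the assumptions of Corollary~{\rm\ref{crl1}}, $\mathcal W\dto\chi_q^2$ conditionally on $\cE$ if and only if $(r-p+1)/K\to0$.
\end{crl}

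\begin{rmk}
No fixed choice of $K$ suits all models. By \eqref{taubounds}, the efficiency in (R2) is less than $1-\kappa$ when $\kappa>0$. To keep $95\%$ efficiency in this regime, one needs more than twenty subsets for each overidentifying restriction. The constant $\nu(\kappa)$ does not depend on the model, so the corrected statistic $\mathcal W/\nu(\kappa)$ still needs no covariance estimate.
\end{rmk}

\section{Examples}
\subsection{Example 1: few subsets}
Let $K=2$ and $s=1$. The estimator exists with limiting probability $1/2$. In polar coordinates $T=2/(1+\sin2\varphi)$, with $\varphi$ uniform on $(0,\pi/2)$. The limit of $\Delta_n$ therefore has covariance $(4/\pi)I_q$.

Now let $K=10$ and $p=r=q=5$. Then $\mathcal W=\infty$ with limiting probability $1-\rho_{10,5}=1/2$. This is the convex hull obstruction studied by \citet{tsao2004}. It accounts for most of the false rejection rate $0.676$ reported for this configuration in Table 4 of \citet{liu2023}.

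\subsection{Example 2: more restrictions than half the subsets}
Let $X=(u,v)\sim N(0,I_{1+s})$, $g(X,\theta)=(u-\theta,v)$ and $\Theta=[-1,1]$. By \eqref{wendel}, $\Prob(\cE)\le\rho_{K,s}$. This tends to zero if $K\to\infty$ and $\liminf s/K>1/2$. Hence the constant $1/2$ in (R2) cannot be increased.

\subsection{Example 3: a bias at dimension $\sqrt n$}
Keep $g$ and $\Theta$ from Example 2. Let $u=\pm1$ with equal probabilities and, given $u$, let $v\sim N(0,(1+u/2)I_s)$. Then $\theta_0=0$, $p=1$, and Assumptions~\ref{A2} and~\ref{A3} hold.

\begin{prop}\label{sharp}
In this model let $n=K^2$ and $s=\lfloor\kappa K\rfloor$, where $0<\kappa<1/2$. Then $\Prob(\cE)\to1$, $\hat T\pto\tau^2(\kappa)$ and
\[
\sqrt n\,\hat\theta_S\dto N\big(-(1-\kappa/\gamma)/4,\ \tau^2(\kappa)\big).
\]
The mean is nonzero for all $\kappa$ sufficiently close to $1/2$.
\end{prop}

Thus Theorem~\ref{thm1} fails if Assumption~\ref{A4} is weakened to $pr^2=O(n)$. For fixed $p$ it allows $r=n^{1/2-\varepsilon}$ for every $\varepsilon>0$, and the exponent $1/2$ is optimal.

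\section{Conclusion}
We have shown that the efficiency of the SSMEL is governed by the number of subsets per overidentifying restriction. Nothing is lost when this number diverges. Otherwise the loss has a limit that does not depend on the model, and it can be read from the fitted weights.

Some questions remain. Our growing dimension results use sub-exponential tails, and we have not treated the boundary $\kappa=1/2$. Example 3 does not show that the dependence on $p$ in Assumption~\ref{A4} is optimal, nor does it exclude larger $r$ when $K\gg\sqrt n$. Our limits are in distribution, and we make no claim about convergence of the mean squared error.

\appendix
\section{Proofs}
We work in standard coordinates. Write $g(X_i,0)=(u_i,v_i)\in\R^p\times\R^s$. These two parts are uncorrelated but in general dependent. Let $Z=(U,V)$ be the $K\times r$ matrix with rows $Z_k=(U_k,V_k)=\sqrt m\,\bar g^{(k)}(0)$.

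We use the standard dual description \citep{owen2001}. For $V\in\cD$, the function $L(y)=\sum_k\log(1+y^TV_k)$ has a unique maximizer $\lambda$, and $w=w(V)$ satisfies
\[
w_k=(1+\lambda^TV_k)^{-1},\qquad V^Tw=0,\qquad\one^Tw=K,\qquad\ell^\circ(V)=D(w)=L(\lambda).
\]
These quantities are smooth on the open set $\cD$. Put
\[
W=\diag(w),\quad A=WV,\quad H=A^TA,\quad P=AH^{-1}A^T,\quad S=K^{-1/2}U^Tw .
\]
The assumptions are invariant under rotations, so we may suppose that $B$ selects the first $q$ coordinates. Let $\tilde U$ consist of the first $q$ columns of $U$, and put
\[
\tilde S=K^{-1/2}\tilde U^Tw,\qquad Y=K^{-1/2}(I-P)W\tilde U .
\]
Constants $c,C$ may change from line to line. We write $\xi_n\prec a_n$ if $\Prob(|\xi_n|>a_n\log^cn)\to0$ for some $c$. Such a bound is uniform if one constant and one exceptional event serve all indices. Bernstein's inequality, net bounds and the basic Gaussian and empirical process inequalities are used as in \citet{vershynin2018}.

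Two elementary facts will be used repeatedly. The first is
\begin{equation}\label{basic}
t-1-\log t\ge\frac{(t-1)^2}{2\max(t,1)},\qquad\text{so that}\qquad D(\one+x)\ge\frac{\|x\|^2}{2(1+\|x\|)} .
\end{equation}
The second follows from Taylor's formula and convexity.
\begin{itemize}
\item[(C)] Suppose that a convex function on a Euclidean affine space has Hessian at least $I/4$ on the ball of radius $1/2$ about $x^*$, and gradient of norm $\varepsilon<1/16$ at $x^*$. Then its minimizer is within $8\varepsilon$ of $x^*$, and its minimum is within $2\varepsilon^2$ of its value at $x^*$.
\end{itemize}

Let $\psi(y;\gamma)=\{\sqrt{y^2+4\gamma}-y\}/(2\gamma)$, the positive root of $1/\psi=y+\gamma\psi$. We write $y_-=\max(-y,0)$.

\begin{lemma}\label{Lconst}
For $0<\kappa<1/2$, the system \eqref{system} has a unique positive solution. With $\psi=\psi(1+\alpha N;\gamma)$, the system is equivalent to
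\begin{equation}\label{system2}
\E\psi=1,\qquad\E\frac{\gamma\psi^2}{1+\gamma\psi^2}=\kappa .
\end{equation}
Moreover $\E\psi^2=\tau^2(\kappa)$, the relations \eqref{taubounds} hold, and $\gamma\to\infty$ as $\kappa\uparrow1/2$.
\end{lemma}

\begin{pf}
The equivalence follows from $\gamma\psi^2/(1+\gamma\psi^2)=\{1-y/\sqrt{y^2+4\gamma}\}/2$.

For $\alpha>0$, $\E\psi$ decreases strictly from $\infty$ to $0$ as $\gamma$ increases. It increases strictly with $\alpha$, because $\psi$ is strictly convex in $y$. So the first equation defines a continuous increasing function $\gamma(\alpha)$. Since $\psi(1;\gamma)<1$, we have $\gamma(0+)=0$.

Let $t_2$ be an independent Student variable with two degrees of freedom. Then $y/\sqrt{y^2+4\gamma}=2\Prob(\sqrt{2\gamma}\,t_2\le y)-1$, and the second equation reads
\[
\Prob(|\sqrt{2\gamma}\,t_2+\alpha N|\le1)=1-2\kappa .
\]
Both summands have symmetric, strictly unimodal densities, so the left side decreases strictly in $\alpha$ and in $\gamma$. Along $\gamma(\alpha)$ it moves continuously from $1$ to $0$. This proves existence and uniqueness, and shows that $\alpha\to\infty$ as $\kappa\uparrow1/2$.

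Since $\partial_y\psi=-\psi^2/(1+\gamma\psi^2)$, Gaussian integration by parts gives $\E N\psi=-\alpha\kappa/\gamma$. Taking expectations in $\gamma\psi^2+(1+\alpha N)\psi=1$ now gives $\E\psi^2=\kappa\alpha^2/\gamma^2=\tau^2$. As $\psi$ is not affine in $N$,
\[
\tau^2>(\E\psi)^2+(\E N\psi)^2=1+\kappa\tau^2 .
\]
Also $\tau^2/\nu=\kappa/\gamma=\E\{\psi^2/(1+\gamma\psi^2)\}<\tau^2$, so $\nu>1$.

Finally, $0\le\psi(y;\gamma)-y_-/\gamma\le\gamma^{-1/2}$. As $\alpha\to\infty$, the equation $\E\psi=1$ forces $\gamma\to\infty$ and $\gamma/\alpha\to\E N_-$. Hence $\tau^2\to\E N_-^2/(\E N_-)^2=\pi$. \qed
\end{pf}

Let $R(\theta)$ be the matrix with rows $\sqrt m\{\bar g^{(k)}(\theta)-\bar g^{(k)}(0)-\mu(\theta)\}$, and put $\beta=(1+p/K)^{1/2}$.

\begin{lemma}\label{Ltail}
Suppose that Assumptions~{\rm\ref{A2}--\ref{A4}} hold and $s\le CK$.

{\rm(a)} For unit vectors $a$, $\|a^TZ_1\|_{\psi_1}\le C$. For nonrandom positive semidefinite $\Psi$, fixed $l\ge1$ and $K\ge2$,
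\begin{gather*}
\|V_1^T\Psi V_1\|_{L^l}\le C_l\tr\Psi,\qquad\Prob(V_1^T\Psi V_1>C\tr\Psi\log^2K)\le K^{-3},\\
\|V_1^T\Psi V_1-\tr\Psi\|_{L^8}\le C(\|\Psi\|_F+m^{-1/2}\tr\Psi).
\end{gather*}

{\rm(b)} We have $\|Z\|\prec\beta\sqrt K$, $\|Z^T\one\|\prec\sqrt{Kr}$ and $\max_k\|U_k\|\prec\sqrt p$. Uniformly on $\Theta$,
\[
\|R(\theta)\|\prec\beta\sqrt K(\|\theta\|+n^{-1/2}),\qquad\|R(\theta)^T\one\|\prec\sqrt{Kr}(\|\theta\|+n^{-1/2}).
\]
\end{lemma}

\begin{pf}
Let $\zeta$ be $m^{-1/2}$ times a sum of $m$ independent centered variables with bounded $\psi_1$ norms. Bernstein's inequality gives
\[
\Prob\{|\zeta|>C(\sqrt t+t/\sqrt m)\}\le2e^{-t}.
\]
This proves the first claim of (a), and the next two follow by diagonalizing $\Psi$.

For the last claim, split $V_1^T\Psi V_1-\tr\Psi$ into $m^{-1}\sum_i(v_i^T\Psi v_i-\tr\Psi)$ and $m^{-1}\sum_{i\ne j}v_i^T\Psi v_j$. By the Marcinkiewicz--Zygmund inequality, the first part has $L^8$ norm at most $Cm^{-1/2}\tr\Psi$. By decoupling \citep{pena1992}, the norm of the second is at most a constant times that of the same sum with $v_j$ replaced by an independent copy $v_j'$. That sum equals $V_1^T\Psi V_1'-m^{-1}\sum_iv_i^T\Psi v_i'$. Conditioning on the copies bounds both terms in $L^8$ by $C(\tr\Psi^2)^{1/2}$.

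For (b), take independent variables $\zeta_1,\dots,\zeta_K$ as above. Write $|\zeta_k|=C(\sqrt{E_k}+E_k/\sqrt m)$, so that $\Prob(E_k>t)\le2e^{-t}$. The variables $F_k=\max(E_k-2\log n,0)$ satisfy $\E e^{F_k/2}\le1+2n^{-2}$. Hence $\sum F_k\le2t$ with probability at least $1-8e^{-t}$, and then
\[
\Big(\sum_k\zeta_k^2\Big)^{1/2}\le C(\sqrt K\log n+\sqrt t+t/\sqrt m).
\]
Apply this to $Za$ and $R(\theta)a/\|\theta\|$. Here $a$ runs over a $1/2$-net of the unit sphere and $\theta$ over an $n^{-C'}$-net of $\Theta$, and $t=C''r\log n$ allows a union bound. We have $\sqrt r\le C\beta\sqrt K$ and $r/\sqrt m\le\sqrt K$. For large $C'$, the Lipschitz condition and Markov's inequality extend the bound to all $\theta$. This gives the operator norms. The same argument with one subset of size $n$ bounds $Z^T\one$ and $R(\theta)^T\one$. A union bound over entries bounds $\max\|U_k\|$. \qed
\end{pf}

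\begin{lemma}\label{Lhalf}
Under Assumptions~{\rm\ref{A2}--\ref{A4}} and {\rm(R2)} with $s\ge1$, the variable $B_*=\sup_{\|a\|=1}K^{-1}\sum_k|a^TV_k|$ has bounded mean. There is $c>0$ such that, with probability tending to one,
\begin{equation}\label{half}
\#\{k:a^TV_k\le-c\}\ge cK\quad\text{for every unit vector }a .
\end{equation}
\end{lemma}

\begin{pf}
Symmetrization and contraction give $\E B_*\le1+4\sqrt{s/K}$.

Let $\kappa=0$. Each $a^TV_1$ has mean zero, variance one and bounded fourth moment. So $\E(a^TV_1)_-$ is bounded below, and $\Prob(a^TV_1\le-c)\ge2c$ for some $c>0$. By the Vapnik--Chervonenkis bound, the empirical frequencies of half-spaces have uniform error $O_p(\sqrt{s/K})$. This proves \eqref{half}.

Let $\kappa>0$. Then $m\to\infty$ by Assumption~\ref{A4}. We first treat $\Xi=\Xi_s$. For a compact set $\mathcal Y$ of unit vectors and $\zeta\sim N(0,I_K)$, the comparison theorem of \citet{gordon1985} gives
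\[
\E\min_{\|a\|=1}\max_{y\in\mathcal Y}y^T\Xi a\ \ge\ \E\max_{y\in\mathcal Y}y^T\zeta-\sqrt s .
\]
Choose $M$ with $\E\min(N_-,M)^2>\max(\kappa,1/4)$, which is possible because $\E N_-^2=1/2$. Let $\mathcal Y$ consist of the unit vectors with entries in $[-2M/\sqrt K,0]$. Taking $y_k$ proportional to $-\min\{(\zeta_k)_-,M\}$ shows that the right side is at least $c\sqrt K$. The min-max is a $1$-Lipschitz function of $\Xi$. By Gaussian concentration, with probability tending to one,
\[
\min_{\|a\|=1}K^{-1}\sum_k\{(\Xi a)_k\}_-\ge4c_1
\]
for some $c_1>0$, and also $\|\Xi\|\le2\sqrt K$. By Cauchy--Schwarz, every $\Xi a$ then has at least $c_1^2K$ entries below $-2c_1$.

We transfer this to $V$ through a smoothed minimum, a device familiar from universality proofs such as \citet{montanari2022}. Let $\phi:\R\to[0,1]$ be smooth, equal to $1$ below $-2c_1$ and to $0$ above $-c_1$. Let $\mathcal S$ be an $\varepsilon$-net of the sphere with at most $(3/\varepsilon)^s$ points, and put
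\[
F(V)=-\frac1{tK}\log\sum_{a\in\mathcal S}\exp\Big\{-t\sum_k\phi(a^TV_k)\Big\}.
\]
This lies below $\min_{\mathcal S}K^{-1}\sum_k\phi(a^TV_k)$, by at most $t^{-1}\log(3/\varepsilon)$. Fix $t$ so large that $\liminf\E F(\Xi)\ge3c_1^2/4$.

Replace the $v_i$ one at a time by standard normal vectors. The third derivative of $F$ along the segment from $0$ to $v_i$ is at most $C_tK^{-1}m^{-3/2}\langle|a^Tv_i|^3\rangle$. The bracket is the average over $\mathcal S$ with weights proportional to the exponentials in $F$. Since $\phi$ is bounded, these weights may be evaluated at $v_i=0$ at the cost of a factor $e^{2t}$. They are then independent of $v_i$. The first two moments match, so summing over $i$ gives $|\E F(V)-\E F(\Xi)|\le C_tm^{-1/2}\to0$.

Changing one row changes $F$ by at most $1/K$. Therefore $F(V)\ge c_1^2/2$ with probability tending to one. Passing from the net to the sphere costs at most $\varepsilon\|\phi'\|_\infty B_*$, which exceeds $c_1^2/4$ with probability at most $C\varepsilon$. As $\varepsilon$ is arbitrary, \eqref{half} follows. \qed
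\end{pf}

\begin{lemma}\label{Lweights}
Under the conditions of Lemma~{\rm\ref{Lhalf}}, $\Prob(V\in\cD)\to1$ and
\begin{gather*}
\|\lambda\|^2=O_p(s/K),\qquad\ell^\circ(V)=O_p(s),\qquad\|H^{-1}\|=O_p(1/K),\\
\max_kw_k=O_p(\log^4K),\qquad K^{-1}\sum_kw_k^4=O_p(1).
\end{gather*}
\end{lemma}

\begin{pf}
A superscript $(k)$ denotes a quantity computed without row $k$. For large $K$, \eqref{half} implies that zero is interior to the convex hull of any $K-1$ rows. It also implies $\|y\|\le1/c$ on the domain of $L$. Using $\log(1+t)\le t-t_-^2/2$, we get
\[
L(y)\le\|y\|\,\|V^T\one\|-c^3K\|y\|^2/2 .
\]
The same argument applies to each $L^{(k)}$. By second moments, $\|V^T\one\|+\max\|V_k\|=O_p(\sqrt{Ks})$. Since $L(0)=0$, we obtain the first two bounds. We also find that, for large $M$ and with probability arbitrarily close to one, the events
\[
\mathcal A_k=\Big\{\|\lambda^{(k)}\|^2\le Ms/K,\ \ D(w^{(k)})\le Ms,\ \ \sum_{j\ne k}\|V_j\|^2\le MKs\Big\}
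\]
hold for all $k$ together. Note that $\mathcal A_k$ is independent of $V_k$.

At most $cK/2$ indices have $|\lambda^TV_j|>2B_*/c^2$. With \eqref{half} this gives $a^THa\ge(c^3K/2)(1+2B_*/c^2)^{-2}$ for all unit $a$, which is the third bound.

Now let $y$ be in the domain of $L^{(k)}$. We have $\sum_jw_j(1+y^TV_j)=K$. Applying $t\ge1+\log t$ to the terms with $j\ne k$ gives
\begin{equation}\label{loo}
w_k(1+y^TV_k)\le1+L^{(k)}(\lambda)-L^{(k)}(y)\le1+L^{(k)}(\lambda^{(k)})-L^{(k)}(y).
\end{equation}
Put $\xi_k=V_k^T\lambda^{(k)}$. On $\mathcal A_k$, its $\psi_1$ norm given the other rows is at most $C\sqrt{s/K}$. If $s\le K^{3/4}$, then $\max|\xi_k|=o_p(1)$, and $y=\lambda^{(k)}$ gives $\max w_k\le2$ with probability tending to one.

Suppose that $s>K^{3/4}$. Then $m\ge\sqrt K$, because $s^2\le n$. Choose $M_1>1$ with $M_1-1-\log M_1\ge2M$. On $\mathcal A_k$, at most $s/2$ of the weights $w_j^{(k)}$ exceed $M_1$. Let $Q_k$ project onto the orthogonal complement of the corresponding rows. It has rank at least $s/2$ and is independent of $V_k$. By the last bound of Lemma~\ref{Ltail}(a), the conditional probability that $\|Q_kV_k\|^2<s/4$ is $O(K^{-2})$. We may thus assume the opposite for all $k$. Put
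\[
d=|\xi_k|\,Q_kV_k/\|Q_kV_k\|^2,\qquad y=\lambda^{(k)}+d,\qquad z_j=w_j^{(k)}d^TV_j\quad(j\ne k).
\]
Then $y^TV_k\ge0$, $\sum z_j=0$ and $|z_j|\le4M_1|\xi_k|\,|V_j^TQ_kV_k|/s$. By Lemma~\ref{Ltail}(a) and a union bound, we may also assume that $|\xi_k|\le C\sqrt{s/K}\log K$ and $|V_j^TQ_kV_k|\le C\sqrt s\log^2K$ for all $j\ne k$. Hence all $|z_j|\le1/2$ for large $K$. Now \eqref{loo} gives
\[
w_k\le1-\sum_j\log(1+z_j)\le1+\sum_jz_j^2\le1+16M_1^2s^{-2}\xi_k^2\,V_k^T\Psi_kV_k,
\]
where $\Psi_k=\sum_{j\ne k}Q_kV_jV_j^TQ_k$ has trace at most $MKs$. By Lemma~\ref{Ltail}(a), on $\mathcal A_k$ the right side has bounded conditional fourth moment, and it exceeds $C\log^4K$ with conditional probability $O(K^{-3})$. Markov's inequality and a union bound finish the proof. \qed
\end{pf}

From now on $b=\tau^2(\kappa)/\nu(\kappa)$. Thus $b=\kappa/\gamma$ if $\kappa>0$, and $b=1$ if $\kappa=0$.

\begin{lemma}\label{Llimit}
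Under Assumptions~{\rm\ref{A2}--\ref{A4}} and {\rm(R2)},
\[
T(V)\pto\tau^2(\kappa),\qquad K^{-1}\sum_kw_k^2(1-P_{kk})\pto b .
\]
If $\tilde U$ is replaced by a matrix independent of $V$, whose entries are independent, centered, of variance one and uniformly sub-Gaussian, then
\begin{equation}\label{SY}
\tilde S\dto N(0,\tau^2I_q),\qquad Y^TY\pto bI_q,\qquad\max_{k,l}|Y_{kl}|\pto0 .
\end{equation}
\end{lemma}

\begin{pf}
The first two limits are trivial if $s=0$. Otherwise put $T_4=K^{-1}\sum w_k^4=O_p(1)$. If $\kappa=0$, they follow from
\[
T(V)-1\le2M\ell^\circ(V)/K+T_4/M^2\quad(M>1),\qquad K^{-1}\sum w_k^2P_{kk}\le(T_4s/K)^{1/2},
\]
where we used \eqref{basic} and $\tr P=s$.

Let $\kappa>0$, so that $m\to\infty$. Delete row $1$; Lemma~\ref{Lweights} also applies to the remaining rows. Write $H_1=H^{(1)}$, $\gamma_1=\tr H_1^{-1}$ and $\tilde\gamma=V_1^TH_1^{-1}V_1$. Then $\gamma_1=O_p(1)$. By Cauchy--Schwarz, $\tr H_1=O_p(Ks)$ and $1/\gamma_1\le\tr H_1/s^2=O_p(1)$. Lemma~\ref{Ltail}(a) gives $\tilde\gamma=\gamma_1+o_p(1)$. Put
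\[
t=\psi(1+\xi_1;\tilde\gamma),\qquad\tilde\lambda=\lambda^{(1)}+tH_1^{-1}V_1,\qquad z_j=tw_j^{(1)}V_j^TH_1^{-1}V_1\quad(j\ne1).
\]
Then $t=O_p(1)$ and $\|z\|^2=t^2\tilde\gamma=O_p(1)$. The vectors $w_j^{(1)}H_1^{-1}V_j$ are independent of $V_1$ and have norm at most $\|H_1^{-1}\|^{1/2}$. Hence $\max|z_j|=O_p(K^{-1/2}\log K)$.

The weights associated with $\tilde\lambda$ are $\tilde w_1=t$ and $\tilde w_j=w_j^{(1)}/(1+z_j)$. Since $\sum_{j\ne1}w_j^{(1)}V_jz_j=tV_1$,
\[
\nabla L(\tilde\lambda)=\sum_{j\ne1}w_j^{(1)}V_j\frac{z_j^2}{1+z_j}.
\]
Let $\tilde H=\sum\tilde w_j^2V_jV_j^T$. With probability tending to one, $\tilde H\succeq H_1/4$ and
\[
\|\tilde H^{-1/2}\nabla L(\tilde\lambda)\|\le C\|z\|\max|z_j|=o_p(1).
\]
For every $y$ we have $|\tilde w_jV_j^Ty|\le\|\tilde H^{1/2}y\|$. So (C) applies to $-L$ in this norm, and gives $\|\tilde H^{1/2}(\lambda-\tilde\lambda)\|=o_p(1)$. It follows that
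\[
w_1=\psi(1+\xi_1;\gamma_1)+o_p(1),\qquad\max_{j\ne1}|w_j/w_j^{(1)}-1|=o_p(1),
\]
and $\|\lambda-\lambda^{(1)}\|=o_p(1)$. The Sherman--Morrison formula then gives
\begin{equation}\label{lev}
P_{11}=\frac{\gamma_1w_1^2}{1+\gamma_1w_1^2}+o_p(1),\qquad\tr H^{-1}=\gamma_1+o_p(1).
\end{equation}

Consequently the tight vector $\Pi_n=(\|\lambda\|,\tr H^{-1},T(V),T_4)$ differs by $o_p(1)$ from its version without row $1$. Given the other rows, the Berry--Esseen theorem applies to $\xi_1$. Along a subsequence, therefore,
\[
(\Pi_n,w_1)\dto\big(\Pi,\psi_*\big),\qquad\Pi=(\alpha_*,\gamma_*,T_*,T_{4*}),\quad\psi_*=\psi(1+\alpha_*N;\gamma_*),
\]
with $\gamma_*>0$ and $N$ independent of $\Pi$.

Let $f$ be continuous with compact support, and interpret $f(\Pi_n)$ as zero off $\cD$. By exchangeability of the rows, $f(\Pi_n)$ has mean zero after multiplication by any of $w_1-1$, $P_{11}-s/K$ and $w_1^2-T(V)$. These products are uniformly integrable, since $\E|f(\Pi_n)|w_1^4=\E|f(\Pi_n)|T_4$ is bounded. Passing to the limit shows that, almost surely, $(\alpha_*,\gamma_*)$ solves \eqref{system2} and $T_*=\E(\psi_*^2\mid\Pi)$. The first equation excludes $\alpha_*=0$. By Lemma~\ref{Lconst}, $(\alpha_*,\gamma_*,T_*)=(\alpha,\gamma,\tau^2)$. This proves the first limit.

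By \eqref{lev}, $w_1^2(1-P_{11})=P_{11}/\gamma+o_p(1)$. Exchangeability and $T_4=O_p(1)$ allow us to average this over the rows, which proves the second limit.

For \eqref{SY}, condition on $V$. Lyapunov's theorem gives the limit of $\tilde S$. The matrix $Y^TY$ has conditional mean $\{b+o_p(1)\}I_q$, and its entries have conditional variance at most $CK^{-2}\|W(I-P)W\|_F^2\le CT_4/K$. The entries of $Y$ are conditionally sub-Gaussian with scale $CK^{-1/2}\max w_k$, so a union bound gives the last claim. \qed
\end{pf}

We next remove the dependence between $\tilde U$ and $V$. Let $J=\lceil\log n\rceil$ and $\Lambda=\log^5n$. For $V\in\cD$ put
\[
\Gamma(V)=\Big\{\sum_kw_k^J+\tr(KH^{-1})^J+\Big(1+\frac{K\|\lambda\|^2}{s+1}\Big)^J\Big\}^{1/J},
\]
and put $\Gamma=\infty$ off $\cD$. The largest of $\max w_k$, $K\|H^{-1}\|$ and $1+K\|\lambda\|^2/(s+1)$ lies between $\Gamma/C$ and $\Gamma$.

The sets $\{\Gamma\le M\}$ are closed. Indeed, along a convergent sequence in such a set, $w$, $\lambda$ and $H^{-1}$ have convergent subsequences. Their limits satisfy $w_k(1+\lambda^TV_k)=1$ and $V^Tw=0$ with $H$ nonsingular, so the limit matrix is in $\cD$. Fix a smooth $\chi_0:[0,\infty]\to[0,1]$ equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty]$. Then $\chi(V)=\chi_0(\Gamma/\Lambda)$ is smooth on all of $\R^{K\times s}$.

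Write $\Phi(\tilde U,V)=(\tilde S,Y,T(V))$, regarded as one Euclidean vector.

\begin{lemma}\label{Lswap}
Suppose that Assumptions~{\rm\ref{A2}--\ref{A4}} hold and $s\le CK$. Let $\Xi_q$ be independent of $V$. If the derivatives of $f$ of orders one to three have operator norms at most $C_f$, then for large $n$
\[
\big|\E\chi(V)f\{\Phi(\tilde U,V)\}-\E\chi(V)f\{\Phi(\Xi_q,V)\}\big|\le C_f\,\frac{s+1}{\sqrt n}\log^cn .
\]
The constant $c$ does not depend on $f$ or on the choice of the $q$ columns.
\end{lemma}

\begin{pf}
We take $C_f=1$.

\emph{Derivatives.} Move row $k$ of $V\in\cD$ with constant velocity $v$, and denote derivatives by primes. Let $e_k$ be the $k$th coordinate vector and put $y=(\log w)'$. Differentiating $1/w_j=1+\lambda^TV_j$ and $V^Tw=0$ gives $-y=A\lambda'+w_k(\lambda^Tv)e_k$ and $A^Ty=-w_kv$. Therefore
\begin{gather*}
y=-w_k\{AH^{-1}v+(\lambda^Tv)(I-P)e_k\},\qquad\lambda'=w_kH^{-1}\{v-(\lambda^Tv)A^Te_k\},\\
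A'=\diag(y)A+w_ke_kv^T .
\end{gather*}
Put $\eta=w_k(|\lambda^Tv|+\|H^{-1/2}v\|)$. Make a fixed linear change of coordinates in $\R^s$ so that $H=I$ at the point considered. There $A$, $H^{-1}$ and $P$ have norm at most one. The factors $w_kv$ and $w_k\lambda^Tv$ are at most $\eta$, and by the displayed formulas their derivatives are at most $C\eta^2$. So, writing $\partial^j$ for the derivative of order $j=1,2$,
\[
\|\partial^j\log w\|+\|H^{1/2}\partial^j\lambda\|+\|H^{-1/2}(\partial^jH)H^{-1/2}\|+\|\partial^jP\|\le C\eta^j .
\]
By H\"older's inequality for Schatten norms, $|\partial^j\tr H^{-J}|\le C(J\eta)^j\tr H^{-J}$. The other terms of $\Gamma^J$ are differentiated directly, using $\|H^{-1}\|\le\Gamma/K$. We obtain
\begin{equation}\label{deriv}
|\partial^j\log\Gamma|\le C(J\Gamma\eta)^j,\qquad\|\partial^j\Phi\|\le C\Gamma^2(1+K^{-1/2}\|\tilde U\|_F)\eta^j .
\end{equation}

\emph{Replacement.} Let $\tilde u_i$ be the first $q$ coordinates of $u_i$. We replace the $\tilde u_i$ one at a time by independent standard normal vectors, and leave every $v_i$ in place. Consider observation $i$, in subset $k$, and condition on all the others. Let $U^0,V^0$ be the current matrices with observation $i$ set to zero. As a function of $(\tilde u_i,v_i)$,
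\[
\Phi=\Phi_0(v_i)+n^{-1/2}\mathcal M(v_i)\tilde u_i,\qquad\mathcal Mu=\big(w_ku,\ w_k(I-P)e_ku^T,\ 0\big).
\]
The derivatives of $\mathcal M$ of order $j=0,1,2$ are at most $C\Gamma\eta^j$. Define the smooth functions of $v_i$
\[
\varphi_1=\chi\,\mathcal M^T\nabla f(\Phi_0),\qquad\varphi_2=\chi\,\mathcal M^T\nabla^2f(\Phi_0)\mathcal M .
\]
By Taylor's formula in $\tilde u_i$, the expectations before and after the replacement differ by
\begin{equation}\label{swap}
n^{-1/2}\E\,\tilde u_i^T\varphi_1(v_i)+\frac1{2n}\E\tr\{(\tilde u_i\tilde u_i^T-I_q)\varphi_2(v_i)\}+O(\Lambda^3n^{-3/2}).
\end{equation}
We have $\E\tilde u_i=0$, $\E\tilde u_iv_i^T=0$ and $\E\tilde u_i\tilde u_i^T=I_q$. So in \eqref{swap} we may subtract from $\varphi_1$ its first order Taylor polynomial at zero, and from $\varphi_2$ its value at zero.

Outside an event of probability $O(n^{-l})$ for every $l$, we have $\|v_i\|\le\sqrt s\log^2n$, $\|U^0\|_F\le\sqrt K\log^2n$ and, if $V^0\in\cD$, $|\lambda(V^0)^Tv_i|\le\|\lambda(V^0)\|\log^2n$. The two Taylor remainders are always at most $n^C(1+\|U^0\|_F)(1+\|v_i\|)$. Hence the exceptional event is negligible, and we work on its complement.

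Consider the segment $V^0+te_kv^T$, $0\le t\le1$, with $v=v_i/\sqrt m$. If it misses $\{\Gamma\le2\Lambda\}$, both remainders vanish. Suppose that it meets this set. Wherever $\Gamma\le4\Lambda$, Cauchy--Schwarz gives $\eta\le(s+1)n^{-1/2}\log^cn$. By \eqref{deriv} and Assumption~\ref{A4}, $(\log\Gamma)'=o(1)$ at such points. Since the sublevel sets of $\Gamma$ are closed and $\cD$ is open, it follows that $\Gamma\le4\Lambda$ on the whole segment.

We can now improve the bound on $\eta$. Both $|\lambda(V^0)^Tv|$ and $\sup_t\|H^{-1/2}v\|$ are at most $\{(s+1)/n\}^{1/2}\log^cn$, and $|(\lambda^Tv)'|\le C\eta\|H^{-1/2}v\|$. Hence, on the whole segment,
\[
\eta\le\{(s+1)/n\}^{1/2}\log^cn .
\]
By \eqref{deriv}, the remainder of $\varphi_1$ is at most $(s+1)n^{-1}\log^cn$, and that of $\varphi_2$ is at most $\{(s+1)/n\}^{1/2}\log^cn$. So \eqref{swap} is at most $(s+1)n^{-3/2}\log^cn$ in absolute value. Summing over $i$ proves the lemma. \qed
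\end{pf}

\begin{lemma}\label{Llinear}
Under the assumptions of Theorem~{\rm\ref{thm1}}, the conclusions of Theorems~{\rm\ref{thm1}} and~{\rm\ref{thm2}} hold with $\cE$, $\Delta_n$, $\hat T$ and $\mathcal W$ replaced by
\[
\{V\in\cD\},\qquad\tilde S,\qquad T(V),\qquad\mathcal W^\circ=2\{\ell^\circ(\tilde U,V)-\ell^\circ(V)\}.
\]
Moreover, on $\{V\in\cD\}$,
\begin{equation}\label{apriori}
\begin{gathered}
\max_kw_k\prec1,\qquad\|H^{-1}\|\prec1/K,\qquad\|S\|\prec\sqrt p,\\
K\|\lambda\|^2+\ell^\circ(V)+\|w-\one\|^2\prec s+1 .
\end{gathered}
\end{equation}
Under Assumption~{\rm\ref{A1}} these bounds hold with $O_p$ in place of $\prec$.
\end{lemma}

\begin{pf}
In (R1), the central limit theorem gives $(\tilde U,V)\dto\Xi_{s+q}$. Almost surely, zero is either interior or exterior to the convex hull of the rows of a Gaussian matrix. The limits therefore follow from the continuous mapping theorem and \eqref{wendel}, since in the Gaussian case $\tilde S$ given $V$ is $N(0,T(V)I_q)$. The quantities in \eqref{apriori} are tight on $\{V\in\cD\}$, except for $\|S\|$ when $p$ grows.

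Consider (R2) under Assumption~\ref{A1}. The variables $\|Z_1\|^2$ are uniformly integrable over $m$, because they converge in law and in mean value as $m\to\infty$. Hence $Z^TZ/K\pto I_r$ and $\max\|Z_k\|=o_p(\sqrt K)$. Also $K^{-1/2}Z^T\one\dto N(0,I_r)$. The vector $x^*=-V(V^TV)^{-1}V^T\one$ satisfies $V^T(\one+x^*)=0$ and is orthogonal to $\ker V^T$. Its norm is $O_p(1)$ and its largest entry in absolute value is $o_p(1)$. So the gradient of $D(\one+x)$ at $x^*$ is $x^*+o_p(1)$. By (C),
\[
\|w-\one-x^*\|=o_p(1),\qquad2\ell^\circ(V)=\|V^T\one\|^2/K+o_p(1),
\]
and $V\in\cD$ with probability tending to one. This gives $T(V)\pto1$, $S=K^{-1/2}U^T\one+o_p(1)$ and \eqref{apriori}. The same expansion for $(\tilde U,V)$ gives $\mathcal W^\circ\dto\chi_q^2$.

Now let Assumptions~\ref{A2}--\ref{A4} hold. In (R2), Lemma~\ref{Lweights} and \eqref{basic} give all of \eqref{apriori} except the bound on $S$. In both regimes, $\chi(V)$ equals the indicator of $\{V\in\cD\}$ with probability tending to one. Apply Lemma~\ref{Lswap} to each coordinate $S_l$, with $f_0(t)=t^2/(1+t^2)$. Since $T(V)\le4\Lambda^2$ on the support of $\chi$,
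\[
\E\chi(V)\sum_{l=1}^pf_0\Big(\frac{S_l}{\Lambda^2\sqrt p}\Big)\le\frac4{\Lambda^2}+\sqrt p\,\frac{s+1}{\sqrt n}\log^cn\to0 .
\]
Hence $\|S\|\prec\sqrt p$.

In (R2), apply Lemma~\ref{Lswap} to smooth compactly supported functions of $(\tilde S,\ Y^TY,\ \sum Y_{kl}^4)$. On their supports $\|Y\|_F$ is bounded, so $C_f$ is bounded independently of $K$. By Lemma~\ref{Llimit}, \eqref{SY} therefore holds for the true $\tilde U$.

It remains to treat $\mathcal W^\circ$. Write general weights as $\omega=W(\one+x)$. Since $w-\one=-A\lambda$ and $V^T\omega=A^Tx$, we have the exact identity
\begin{equation}\label{identity}
D(\omega)=\ell^\circ(V)+D(\one+x)-\lambda^TV^T\omega .
\end{equation}
Consequently
\[
\mathcal W^\circ=2\inf\{D(\one+x):\ A^Tx=0,\ Y^Tx=-\tilde S\}.
\]
The point $x^*=-Y(Y^TY)^{-1}\tilde S$ satisfies the constraints and is orthogonal to their null space. By \eqref{SY}, $\|x^*\|=O_p(1)$ and $\max|x_k^*|=o_p(1)$. As before, (C) gives
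\[
\mathcal W^\circ=\|x^*\|^2+o_p(1)=\|\tilde S\|^2/b+o_p(1)\dto\nu(\kappa)\chi_q^2 .
\]
This completes the proof. \qed
\end{pf}

\begin{lemma}\label{Lreduce}
Suppose that either set of assumptions holds. Suppose also that {\rm(R2)} holds, or that $K$ and $s$ are fixed, with $s\ge K$ permitted. Then the events $\cE$ and $\{V\in\cD\}$ differ by an event of probability tending to zero. On their intersection, for nonrandom unit vectors $a=a_n$,
\[
\ell_S(\hat\theta_S)=\ell^\circ(V)+o_p(1),\quad\hat T=T(V)+o_p(1),\quad a^T(\sqrt n\,\hat\theta_S-S)=o_p(1).
\]
\end{lemma}

\begin{pf}
Put $h=\sqrt n\,\theta$, $\bar\omega=\one^T\omega/K$ and
\[
e=(e_U,e_V)=K^{-1/2}R(\theta)^T\omega+\bar\omega\sqrt n\{\mu(\theta)-G\theta\}.
\]
The constraint in \eqref{ssmel} is equivalent to
\begin{equation}\label{constraint}
\bar\omega h=K^{-1/2}U^T\omega+e_U,\qquad V^T\omega=-\sqrt K\,e_V .
\end{equation}
We first work under Assumptions~\ref{A2}--\ref{A4}. Put $\delta=r\sqrt{p/n}$, so that $\delta\log^cn\to0$ for every $c$. Note that $\beta\sqrt{s+1}\le C\sqrt r$. By Lemma~\ref{Ltail}(b), uniformly in $(h,\omega)$,
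\begin{equation}\label{ebound}
\|e\|\prec n^{-1/2}\big\{(1+\|h\|)(\sqrt r+\beta\|\omega-\one\|)+\bar\omega\|h\|^2\big\},
\end{equation}
where the first term bounds $K^{-1/2}\|R(\theta)^T\omega\|$. If $V\in\cD$ and $\omega=W(\one+x)$, then \eqref{apriori} gives, uniformly in $x$,
\begin{equation}\label{xbound}
\beta\|\omega-\one\|\prec\sqrt r+\beta\|x\|,\qquad K^{-1/2}\|U^T\omega\|\prec\sqrt p+\beta\|x\| .
\end{equation}

\emph{Step 1: a feasible point.} Let $V\in\cD$. On the set $\|x\|\le1/2$, $\|h\|\le\sqrt p\log^{c_1}n$, consider the continuous map
\[
(x,h)\longmapsto\big(-\sqrt K\,AH^{-1}e_V,\ \ (K^{-1/2}U^T\omega+e_U)/\bar\omega\big).
\]
On this set $1/2\le\bar\omega\le3/2$, and $\|e\|\prec\sqrt{pr/n}$ for every $c_1$. The first component of the map is then $\prec\sqrt{pr/n}$. By \eqref{xbound}, for large $c_1$ the map sends the set into itself, outside an event of vanishing probability. Brouwer's theorem gives a fixed point, which satisfies \eqref{constraint}. At this point $D(\one+x)\prec pr/n$ and $|\lambda^TV^T\omega|\prec\sqrt{s+1}\,\|e\|\prec\delta$. So $\cE$ occurs, and \eqref{identity} gives
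\begin{equation}\label{upper}
D(\hat\omega)\le\ell^\circ(V)+\delta\log^cn .
\end{equation}

\emph{Step 2: localization.} Consider a solution of \eqref{constraint} with $\bar\omega=1$ and
\begin{equation}\label{split}
\omega-\one=y+z,\qquad\|y\|^2+\sum_k|z_k|\prec s+1 .
\end{equation}
For fixed $K$, \eqref{split} is automatic. On $\{V\in\cD\}$ it holds for $\hat\omega$, by \eqref{basic}, \eqref{apriori} and \eqref{upper}, if $z$ collects the coordinates with $\hat\omega_k>2$.

By \eqref{split}, $\beta\|\omega-\one\|\prec r$. The constraint also reads $\sqrt n\,\mu(\theta)=-K^{-1/2}\{Z+R(\theta)\}^T\omega$. Assumption~\ref{A2} then gives $\|h\|\prec r+(1+\|h\|)r/\sqrt n$, so $\|h\|\prec r$. Inserting this in \eqref{ebound} gives
\begin{equation}\label{ecrude}
\|e\|\prec(1+\|h\|)r/\sqrt n .
\end{equation}
The first equation of \eqref{constraint} now yields
\begin{equation}\label{hcrude}
\|h\|\le1+2K^{-1/2}\|U^T\omega\|\prec\sqrt r+\beta\sqrt{s+1}+(s+1)\sqrt{p/K}\prec\sqrt{pr}.
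\end{equation}

\emph{Step 3: the minimizer.} Let $V\in\cD$, take $h=\sqrt n\,\hat\theta_S$, and write $\hat\omega=W(\one+x)$. By \eqref{xbound} and \eqref{hcrude}, $1+\|h\|$ is $\prec\sqrt p+\beta\|x\|$ and also $\prec\sqrt{pr}$. Hence $\|h\|^2\prec p+\sqrt{pr}\,\beta\|x\|$. Substituting in \eqref{ebound} gives
\[
\sqrt{s+1}\,\|e\|\prec\sqrt{\frac{s+1}n}\,\sqrt{pr}\,(1+\beta\|x\|)\prec\delta(1+\|x\|).
\]
By \eqref{identity}, \eqref{constraint} and \eqref{upper}, $D(\one+x)\prec\delta(1+\|x\|)$. In view of \eqref{basic}, this forces $\|x\|\prec\sqrt\delta$. Then \eqref{identity} gives $|D(\hat\omega)-\ell^\circ(V)|\prec\delta$, and clearly $\hat T/T(V)\pto1$. Finally, since $\|Ua\|=O_p(\sqrt K)$,
\[
a^T(h-S)=K^{-1/2}(Ua)^TWx+a^Te_U\prec\sqrt\delta .
\]

\emph{Step 4: nonexistence.} In (R2), $\Prob(V\in\cD)\to1$, and nothing remains to be shown. Let $K$ and $s$ be fixed. On $\cE$, the first inequality of \eqref{hcrude} gives $\|h\|\prec\sqrt p$, so $\|e\|\prec\delta$ by \eqref{ecrude}. By \eqref{constraint}, the distance from zero to the convex hull of the rows of $V$ is then $o_p(1)$. For the Gaussian limit of $V$, the probability of lying outside $\cD$ with this distance at most $\varepsilon$ tends to zero with $\varepsilon$. Hence $\Prob(\cE,\ V\notin\cD)\to0$.

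\emph{The case of Assumption~\ref{A1}.} Let $\zeta_k$ be the sum of $\sup_\Theta\|\bar g^{(k)}-\mu\|$ and the corresponding supremum for the derivative over $\mathcal N$. Then $\|\zeta\|/K=o_p(1)$. For fixed $K$ this is the uniform law of large numbers. For $K\to\infty$ it holds because the $\zeta_k$ are uniformly integrable, so that $\max\zeta_k=o_p(K)$ and $\sum\zeta_k=O_p(K)$.

Fix $M$. By Cauchy--Schwarz and the uniform law for the full sample, $K^{-1}\sum\omega_k(\bar g^{(k)}-\mu)$ tends to zero uniformly on $\Theta$, and its derivative does so on $\mathcal N$. Both limits are uniform over $\|\omega-\one\|\le M$. Hence $\|e\|=o_p(1)\|h\|$, uniformly over these $\omega$ and over $\theta$ in any shrinking ball about zero.

Step 1 now applies on $\|h\|\le h_n$, with $h_n\to\infty$ slowly enough. It gives $D(\hat\omega)\le\ell^\circ(V)+o_p(1)$ on $\{V\in\cD\}$. Thus $\|\hat\omega-\one\|=O_p(1)$ by \eqref{basic}; for fixed $K$ this holds on all of $\cE$. It follows that $\mu(\hat\theta_S)=o_p(1)$, and so $\hat\theta_S=o_p(1)$. Then \eqref{constraint} gives $\|h\|=O_p(1)$ and $e=o_p(1)$. By \eqref{identity} and \eqref{basic}, $\|x\|=o_p(1)$ on $\{V\in\cD\}$. The conclusions of Steps 3 and 4 follow as before. \qed
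\end{pf}

\begin{pot1}
In our coordinates, $\Delta_n$ consists of the first $q$ entries of $\sqrt n\,\hat\theta_S$. By Lemma~\ref{Lreduce}, the event $\cE$ may be replaced by $\{V\in\cD\}$, and there $(\Delta_n,\hat T)=(\tilde S,T(V))+o_p(1)$. This event has positive limiting probability, so Lemma~\ref{Llinear} gives the result. \qed
\end{pot1}

\begin{poc1}
Suppose that $s/K\to0$. Every subsequence has a further subsequence in (R1) with $s=0$, or in (R2) with $\kappa=0$. Along it, $\Prob(\cE)\to1$ and $T=1$.

Otherwise some subsequence is in (R1) with $s\ge1$, or in (R2) with $\kappa>0$. In the first case $T>1$ almost surely, since $T(\Xi_s)=1$ requires $\Xi_s^T\one=0$. In the second case $T>1$ by \eqref{taubounds}. The limit of $\Delta_n$ then has covariance $(\E T)I_q\ne I_q$. \qed
\end{poc1}

\begin{pot2}
Under $H_0$ the first $q$ coordinates of $\theta$ are zero. If $q=p$, the restricted infimum is exactly $\ell^\circ(\tilde U,V)$. If $q<p$, the restricted model satisfies the same assumptions. It has $s+q$ overidentifying restrictions, and $(\tilde U,V)$ takes the place of $V$. In (R2) the value of $\kappa$ is unchanged. Applying Lemma~\ref{Lreduce} to both models shows that $\mathcal W$ has the same conditional limit in $[0,\infty]$ as $\mathcal W^\circ$. Lemma~\ref{Llinear} identifies this limit. The mass at infinity in (R1) is positive because $\rho_{K,s+q}<\rho_{K,s}$ when $s<K$. \qed
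\end{pot2}

\begin{poc2}
The condition $(s+1)/K\to0$ is (R2) with $\kappa=0$, where the limit is $\chi_q^2$. If it fails, some subsequence is in (R1), where the limit has mass at infinity, or in (R2) with $\nu(\kappa)>1$. \qed
\end{poc2}

\begin{pop}
Here $m=K$. We may write $V=\diag(\sigma)\Xi_s$, where $\sigma_k^2=1+U_k/(2\sqrt K)$ and $\Xi_s$ is independent of $U$. Thus $V\in\cD$ if and only if $\Xi_s\in\cD$, which has probability tending to one. The equation is linear in $\theta$, so on this event $\hat\omega=w(V)$ and $\sqrt n\,\hat\theta_S=K^{-1/2}U^T\hat\omega$.

In the rest of this proof, $w,W,A,P,S,Y$ are computed from $(U,\Xi_s)$. Lemmas~\ref{Lweights} and~\ref{Llimit} apply to $\Xi_s$, because it arises from Gaussian data with arbitrarily large subsets. In particular \eqref{SY} holds with $q=1$.

Put $d_k=\sigma_k^{-1}-1=-U_k/(4\sqrt K)+O(U_k^2/K)$, and write $\hat\omega_k=(1+d_k)w_k(1+x_k)$. By \eqref{identity}, $x$ minimizes $D(\one+x)+(Wd)^Tx$ subject to $A^Tx=0$. We have $\|(I-P)Wd+Y/4\|=o_p(1)$. By \eqref{SY} and (C), $\|x-Y/4\|=o_p(1)$. Since also $\max|d_k|=o_p(1)$, we get $\hat T\pto\tau^2$ and
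\begin{align*}
\sqrt n\,\hat\theta_S&=S+K^{-1/2}U^TWd+Y^Tx+o_p(1)\\
&=S-\frac1{4K}\sum_kw_kU_k^2+\frac{\|Y\|^2}4+o_p(1).
\end{align*}
By independence, $K^{-1}\sum w_kU_k^2\pto1$. By \eqref{SY}, $\|Y\|^2\pto\kappa/\gamma$ and $S\dto N(0,\tau^2)$. This gives the stated limit. Its mean tends to $-1/4$ as $\kappa\uparrow1/2$, by Lemma~\ref{Lconst}. \qed
\end{pop}

\begin{thebibliography}{99}
\bibitem[Chang et al.(2015)]{chang2015} Chang, J., Chen, S.X., Chen, X., 2015. High dimensional generalized empirical likelihood for moment restrictions with dependent data. J. Econometrics 185, 283--304.
\bibitem[Chatterjee(2006)]{chatterjee2006} Chatterjee, S., 2006. A generalization of the Lindeberg principle. Ann. Probab. 34, 2061--2076.
\bibitem[de la Pe\~na(1992)]{pena1992} de la Pe\~na, V.H., 1992. Decoupling and Khintchine's inequalities for $U$-statistics. Ann. Probab. 20, 1877--1892.
\bibitem[Donald et al.(2003)]{donald2003} Donald, S.G., Imbens, G.W., Newey, W.K., 2003. Empirical likelihood estimation and consistent tests with conditional moment restrictions. J. Econometrics 117, 55--93.
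\bibitem[El Karoui et al.(2013)]{elkaroui2013} El Karoui, N., Bean, D., Bickel, P.J., Lim, C., Yu, B., 2013. On robust regression with high-dimensional predictors. Proc. Natl. Acad. Sci. USA 110, 14557--14562.
\bibitem[Gordon(1985)]{gordon1985} Gordon, Y., 1985. Some inequalities for Gaussian processes and applications. Israel J. Math. 50, 265--289.
\bibitem[Hwang(2021)]{hwang2021} Hwang, J., 2021. Simple and trustworthy cluster-robust GMM inference. J. Econometrics 222, 993--1023.
\bibitem[Kish(1965)]{kish1965} Kish, L., 1965. Survey Sampling. Wiley, New York.
\bibitem[Kitamura(1997)]{kitamura1997} Kitamura, Y., 1997. Empirical likelihood methods with weakly dependent processes. Ann. Statist. 25, 2084--2102.
\bibitem[Liu et al.(2023)]{liu2023} Liu, Y., Chen, X., Yang, W., 2023. A novel approach of empirical likelihood with massive data. arXiv:2303.07259.
\bibitem[Montanari and Saeed(2022)]{montanari2022} Montanari, A., Saeed, B., 2022. Universality of empirical risk minimization. Proceedings of the 35th Conference on Learning Theory.
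\bibitem[Newey and Smith(2004)]{newey2004} Newey, W.K., Smith, R.J., 2004. Higher order properties of GMM and generalized empirical likelihood estimators. Econometrica 72, 219--255.
\bibitem[Owen(2001)]{owen2001} Owen, A.B., 2001. Empirical Likelihood. Chapman and Hall/CRC, Boca Raton.
\bibitem[Qin and Lawless(1994)]{qin1994} Qin, J., Lawless, J., 1994. Empirical likelihood and general estimating equations. Ann. Statist. 22, 300--325.
\bibitem[Shen and Xu(2026)]{shen2026} Shen, X., Xu, L., 2026. An improved dimensional growth rate for empirical likelihood. arXiv:2612.22418.
\bibitem[Sun(2014)]{sun2014} Sun, Y., 2014. Fixed-smoothing asymptotics in a two-step generalized method of moments framework. Econometrica 82, 2327--2370.
\bibitem[Sur et al.(2019)]{sur2019} Sur, P., Chen, Y., Cand\`es, E.J., 2019. The likelihood ratio test in high-dimensional logistic regression is asymptotically a rescaled chi-square. Probab. Theory Related Fields 175, 487--558.
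\bibitem[Tsao(2004)]{tsao2004} Tsao, M., 2004. Bounds on coverage probabilities of the empirical likelihood ratio confidence regions. Ann. Statist. 32, 1215--1221.
\bibitem[Vershynin(2018)]{vershynin2018} Vershynin, R., 2018. High-Dimensional Probability. Cambridge University Press, Cambridge.
\bibitem[Wang and Xiong(2025)]{wang2025} Wang, Y., Xiong, S., 2025. Nonparametric inference with massive data via grouped empirical likelihood. arXiv:2512.08182.
\bibitem[Wendel(1962)]{wendel1962} Wendel, J.G., 1962. A problem in geometric probability. Math. Scand. 11, 109--111.
\bibitem[Zhang and Shao(2014)]{zhang2014} Zhang, X., Shao, X., 2014. Fixed-$b$ asymptotics for blockwise empirical likelihood. Statist. Sinica 24, 1179--1194.
\end{thebibliography}
\end{document}
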